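# Bi-level Networks under Group-wise Additive Noise: Complete Structure and High-Dimensional Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear network estimators regress each unit on all the others and treat the remainder as additive noise. For grouped variables, they aim to capture nonlinear dependence both among variables and among groups. All of these regressions must come from one joint distribution, which limits the dependence they can express. We determine this limit for any number of groups. Under mild regularity, we classify all distributions in which every group is an arbitrary function of the other groups plus independent light-tailed noise. Given the noise laws, the regression system is determined by one constant symmetric matrix, subject to an algebraic condition on cycles of groups. The regression functions are sums over self-avoiding paths, along which intermediate groups act as multiplicative gates. Interactions of every order occur, yet the distribution is determined by its covariance matrix and its single-group marginals. This leads to an exact nonlinear version of the inverse covariance rule for both network levels. For groups of bounded size, it gives a linear-programming estimator that recovers the bi-level network on $p$ variables from $O(\log p)$ observations.

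## 1 Introduction

In many applications of network estimation the variables come in known groups, such as genes in pathways. Two networks are then of interest. The low-level network records conditional dependence between variables, and the high-level network records conditional dependence between groups.

For Gaussian data, both can be read from the inverse covariance matrix [3] or estimated by linear regressions [10]. To go beyond linearity, Fan, Yang, Ma and Wu [4] write each variable as a nonparametric function of the others plus sub-Gaussian noise. They fit these functions by neural networks with group-level and variable-level selection layers. Their selection theorem requires $p=o(\log n)$, a Łojasiewicz-type inequality, and a global minimizer of a nonconvex objective.

A more basic question underlies this program: what nonlinear dependence between groups can an additive noise model contain? Khatri and Rao [9] showed that linear regressions with independent errors essentially force normality. We answer the question for unrestricted regression functions. The noise of each group is independent of the other groups, but its coordinates may depend on each other. The node-wise model with independent errors is the case of singleton groups. The contributions are:

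- **Complete structure.** We give an explicit form for all such distributions, with a converse (Theorem 3.4). With three or more groups, one group can modulate the edge between two others. A high-level network permits this exactly when it contains a triangle.
- **A formula for both levels.** The bi-level network is the support of an explicit matrix function of the cross-group covariances and the single-group densities (Theorem 3.6).
- **High-dimensional recovery.** The plug-in estimator has bi-level selection consistency when $\log p=o(n)$, for fixed regularity and signal constants (Theorem 3.8). It needs no nonconvex optimization and no nonparametric estimation across groups.

### 1.1 Notation

Let $X=(X_1,\dots,X_L)\in\mathbb R^p$, with $L\ge2$ and $X_l\in\mathbb R^{p_l}$, and let $X_{-l}$ omit group $l$. The joint density is $e^{-U}$ and the density of $X_l$ is $e^{-U_l}$. Matrices are partitioned by groups, and a matrix is *hollow* if its diagonal blocks vanish. We write $\|\cdot\|_{\max}$ for the largest absolute entry and $\|\cdot\|_\infty$ for the largest absolute row sum. For a subspace $W$, $Q_W$ is the restriction of the symmetric form $Q$ to $W$. A function $\varphi$ is *superlinear* if $\varphi(u)/|u|\to\infty$ as $|u|\to\infty$.

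## 2 Group-wise Additive Noise Networks

We study the model
$$X_l=H_l(X_{-l})+\varepsilon_l,\qquad \varepsilon_l\text{ independent of }X_{-l},\qquad l=1,\dots,L,\tag{1}$$
where the $H_l$ are measurable. The density of $\varepsilon_l$ is denoted by $e^{-\varphi_l}$. Noise vectors of different groups are not assumed independent.

Variables $j\ne k$ share a *low-level edge* if they are conditionally dependent given all other variables. For a positive $C^2$ density, this means $\partial_j\partial_kU\not\equiv0$. Two groups share a *high-level edge* if they are conditionally dependent given the other groups, or equivalently if some low-level edge joins them.

Let $C$ be the hollow matrix with blocks $C_{lm}=\operatorname{Cov}(X_l,X_m)$ for $l\ne m$. Put
$$s(x)=(\nabla U_l(x_l))_{l\le L},\qquad J(x)=\operatorname{diag}(\nabla^2U_l(x_l))_{l\le L},$$
and define
$$R=(I+CJ)^{-1}C,\qquad r=\tfrac12\log\det(I+CJ),\qquad \Theta=J-JRJ+\nabla^2r.\tag{2}$$
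Theorem 3.6 shows that these are well defined and that $\nabla^2r$ is block diagonal. If $U_l\in C^4$, then for $j,k$ in group $l$,
$$\partial_j\partial_kr=\tfrac12\operatorname{tr}(R_{ll}\,\partial_j\partial_kJ_{ll})-\tfrac12\operatorname{tr}(R_{ll}\,\partial_jJ_{ll}\,R_{ll}\,\partial_kJ_{ll}).\tag{3}$$

Given $n$ independent observations, we estimate the network as follows.

1. Compute the sample version $\hat C$ and a kernel density estimate for each group. The latter gives $\hat J$ and its first two derivatives.
2. Independently of the data, draw $T$ evaluation points from a chosen distribution $\nu$. At each point, let the $k$-th column of $\hat R$ solve
$$\min_\theta\|\theta\|_1\quad\text{subject to}\quad\|(I+\hat C\hat J)\theta-\hat Ce_k\|_{\max}\le\lambda.\tag{4}$$
3. Form $\hat\Theta$ from (2) and (3), with the cross-group entries of $\nabla^2r$ set to zero. Join variables $j<k$ if $|\hat\Theta_{jk}|>\tau$ at some evaluation point. Join two groups if a selected edge runs between them.

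## 3 Statistical Properties

### 3.1 Structure of the Model

**Assumption 3.1.** *The density of $X$ is positive, twice continuously differentiable, and tends to zero at infinity.*

**Assumption 3.2.** *Each $\varphi_l$ is superlinear.*

Here $\varphi_l$ is the $C^2$ version supplied by Lemma A.1. Both decay conditions hold if the joint density is Lipschitz and the noise is sub-Gaussian. Indeed, the noise density is then Lipschitz too, being proportional to a slice of the joint density. A Lipschitz density on $\mathbb R^d$ with value $\delta$ at a point puts mass at least $c\delta^{d+1}$ within bounded distance of that point.

Write $\varphi(x)=\sum_l\varphi_l(x_l)$. We call
$$G_l(x_l)=\nabla^2\varphi_l(x_l)-\nabla^2\varphi_l(0)$$
the *gate* of group $l$, and set $G=\operatorname{diag}(G_l)$.

**Definition 3.3** (Admissible coupling). *Let $B$ be a hollow symmetric matrix, and let $V_l\subseteq\mathbb R^{p_l}$ be the column space of its $l$-th block row. Then $B$ is admissible for $\varphi$ if:*

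*(a) $\varphi_l$ is a polynomial of degree at most two on every translate of $V_l$;*

*(b) for every $x$, every group $l$ and every nonempty set $S$ of other groups,*
$$\sum_{(j_1,\dots,j_k)\text{ an ordering of }S}B_{lj_1}G_{j_1}B_{j_1j_2}\cdots G_{j_k}B_{j_kl}=0;$$

*(c) all eigenvalues of $B\nabla^2\varphi(0)$ are smaller than one.*

Condition (b) is multilinear in the gates. It therefore amounts to finitely many polynomial equations in $B$.

**Theorem 3.4** (Structure). *Suppose that (1) and Assumptions 3.1–3.2 hold. After moving a constant between each $H_l$ and $\varepsilon_l$, there is an admissible $B$ such that*
$$e^{-U(x)}=\det\big(I-B\nabla^2\varphi(0)\big)^{1/2}\exp\Big\{-\varphi(x)+\tfrac12\nabla\varphi(x)^\top N(x)\nabla\varphi(x)\Big\},\tag{5}$$
$$H_l(x_{-l})=\sum_{m\ne l}N_{lm}(x)\nabla\varphi_m(x_m).\tag{6}$$
*Here $N(x)=(I+BG(x))^{-1}B$ is hollow, and for $l\ne m$,*
$$N_{lm}(x)=\sum_{k\ge0}(-1)^k\sum_{\substack{j_1,\dots,j_k\notin\{l,m\}\\ \text{distinct}}}B_{lj_1}G_{j_1}B_{j_1j_2}\cdots G_{j_k}B_{j_km},\tag{7}$$
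*where the term $k=0$ is $B_{lm}$.*

*Conversely, let $e^{-\varphi_l}$ be any positive $C^2$ densities tending to zero at infinity, and let $B$ be admissible. Then (5) is a probability density satisfying (1), with these noise laws and the regression functions (6).*

All the nonparametric freedom therefore lies inside the groups. Each group sends the others a linear image of its noise score $\nabla\varphi_m$. These signals travel along paths of groups and are multiplied by the gates they pass.

**Corollary 3.5.** *Under (1) and Assumptions 3.1–3.2:*

1. *Each $H_l(X_{-l})$ is a Gaussian vector. In particular, a bounded $H_l$ is constant.*
2. *Every cumulant of order at least three that involves more than one group vanishes:*
$$\mathbb Ee^{it\cdot X}=e^{-t^\top Ct/2}\prod_l\mathbb Ee^{it_l\cdot X_l}.$$
3. *If all groups are singletons, the non-isolated variables are jointly Gaussian and every $H_l$ is affine.*
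4. *If the high-level network has no triangle, then $N(x)\equiv B$, so every $H_l$ is additive over groups. Every graph containing a triangle is the high-level network of some such model with nonconstant $N$.*

By part 3, a node-wise model like that of [4] has no nonlinear instance under our assumptions if its errors are independent of the regressors. Nonlinearity becomes possible when the noise is attached to groups.

### 3.2 A Nonlinear Inverse Covariance Rule

**Theorem 3.6** (Network formula). *Under (1) and Assumptions 3.1–3.2, $\det(I+CJ)>0$ everywhere, and $r$ is a sum of $C^2$ functions of single groups. The map $x\mapsto x+Cs(x)$ is a bijection of $\mathbb R^p$, and*
$$\nabla^2U\big(x+Cs(x)\big)=\Theta(x).\tag{8}$$
*Hence $j$ and $k$ share a low-level edge if and only if $\Theta_{jk}\not\equiv0$. Two groups share a high-level edge if and only if their block of $\Theta$ is not identically zero.*

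Where $J$ is invertible, $J-JRJ=(J^{-1}+C)^{-1}$. To find the edges between groups, one thus replaces each diagonal block of the covariance matrix by $(\nabla^2U_l)^{-1}$ and inverts. For Gaussian data this is the classical rule.

### 3.3 Bi-level Selection Consistency

**Assumption 3.7.** *For constants $d$, $\beta>4$, $M\ge1$ and $\tau,\gamma\in(0,1]$:*

1. *Every $p_l\le d$, every variable has sub-Gaussian norm at most $M$, and every $e^{-U_l}$ has $\beta$-Hölder norm at most $M$.*
2. *For $\nu$-almost every $x$, $\min_le^{-U_l(x_l)}\ge1/M$ and $\|R(x)\|_\infty\le M$.*
3. *Every low-level edge $\{j,k\}$ satisfies $\nu\{|\Theta_{jk}|\ge2\tau\}\ge\gamma$.*

For Gaussian data with well-conditioned groups, the bound on $R$ is the usual $\ell_1$ bound on the precision matrix [2]. Part 3 is a minimum signal condition. For any fixed model, parts 2 and 3 hold with some constants when $\nu$ is uniform on a large enough box.

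**Theorem 3.8** (Selection consistency). *Suppose that (1) and Assumptions 3.1, 3.2 and 3.7 hold. Let $\alpha\in(0,1)$, $T=\lceil\gamma^{-1}\log(p^2/\alpha)\rceil$ and $\ell=\log(pT/\alpha)$. Use a fixed smooth, compactly supported kernel of order at least $\beta$, with bandwidth $h=(\ell/n)^{1/(2\beta+d)}$. There are $c_1,c_2$, depending only on $d,\beta,M$ and the kernel, such that if $\lambda=c_1h^{\beta-4}$ and*
$$n\ge c_2\,\tau^{-(2\beta+d)/(\beta-4)}\log(pT/\alpha),$$
*then the estimator recovers both network levels exactly with probability at least $1-\alpha$.*

The exponent involves only the smoothness and the size of a single group. Neighborhood sizes and interaction orders matter only through $M$, $\tau$ and $\gamma$.

## 4 Computation

The estimator needs one sample covariance matrix, kernel evaluations at $T$ points for each group, and $pT$ linear programs with $O(p)$ variables and constraints. For fixed $d$, its cost is polynomial in $n$, $p$ and $T$. The subspaces $V_l$, the gates and the paths in (7) are never estimated.

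## 5 Examples

### 5.1 Interactions of Every Order

Take groups $X_0=b_0$, $X_l=(a_l,b_l,\omega_l)$ for $1\le l\le k$, and $X_{k+1}=a_{k+1}$. The end groups have standard normal noise. For the others, let
$$\varphi_l=\tfrac12(a_l^2+b_l^2+\omega_l^2)+c_l(\omega_l)a_lb_l+\text{const},$$
where $c_l$ is any nonzero smooth function with $|c_l|\le1/2$ and $c_l(0)=0$. Let $B$ have entry $\rho\in(0,1)$ between each $b_l$ and $a_{l+1}$, and zeros elsewhere.

Conditions (a) and (c) are immediate. On $V_l$, the gate exchanges $a_l$ and $b_l$ and multiplies by $c_l$. A path with a nonzero contribution therefore never reverses direction, which gives (b). By (6) and (7), $H_0$ contains the term
$$(-1)^k\rho^{k+1}c_1(\omega_1)\cdots c_k(\omega_k)\,a_{k+1}.$$
So all $k+2$ groups interact at once.

For $k=1$, the high-level network is a triangle. If $c_1$ is odd, changing the signs of $b_1,a_2,\omega_1$ preserves the law, and so does changing the signs of $b_0,a_1,\omega_1$. The covariance matrix then has no entries between $\{b_0,a_1\}$, $\{b_1,a_2\}$ and $\{\omega_1\}$. Its inverse misses the edge between the end groups, which Theorem 3.6 detects.

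### 5.2 Exponential Tails

The density proportional to $\exp(x+y-e^x-e^y-e^{x+y})$ satisfies (1) with $H_2(x)=-\log(1+e^x)$. It belongs to the exceptional families of [14]. Its noise has one exponential tail, and $H_2(X_1)$ is not Gaussian. Assumption 3.2 therefore cannot be dropped.

## 6 Discussion

Group-wise additive noise forces a two-level architecture: nonlinear features inside each group, joined by one constant coupling matrix. This is why regressions with interactions of any order can be reconstructed from covariances and single-group information.

### 6.1 Limitation

Independence in (1) is essential, since every integrable law has errors with conditional mean zero. Our results do not address that weaker reading of [4], and the hypotheses of Theorem 3.8 and of [4] are not nested. We work on $\mathbb R^p$ because, for a positive density on a cube, (1) makes every $H_l$ constant by comparison of conditional supports. We do not classify models with exponential tails. Theorem 3.8 treats the group size as bounded, and we do not claim that its exponent is optimal.

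### 6.2 Broader Impact

Corollary 3.5 provides a model check. A nonzero cross-group third cumulant rules out (1) under Assumptions 3.1–3.2, however flexible the fitted regressions are.

# A Appendix

## A.1 Related Works

Compatibility of conditional distributions is surveyed in [1], and normal conditionals are discussed in [5]. The closest result for many groups is that of Khatri and Rao [9], who allow vector variables but assume linear regressions. Voorman et al. [13] cite it as a reason to use nonlinear regressions, and note that these need not be compatible with a joint law.

For two scalar variables, (1) is the non-identifiable case of the causal additive noise model. Hoyer et al. [7] derived a differential equation for it, and Zhang and Hyvärinen [14] listed its solutions. Göbler et al. [6] derived a tensor equation for two groups and left its analysis to future work. Differentiating two factorizations of the density, as in Lemma A.3, comes from this literature. Fixing all but two units is a device used in [12].

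The factorization in Corollary 3.5(2) is a form of the Q-independence of [8]. Log-density Hessians are used for graph estimation in [11], and program (4) adapts [2]. The Taylor argument in Lemma A.2 is the classical resonance argument for contractions. The change of variables in (8) is that of the Hopf–Lax formula.

## A.2 Proof of Statistical Properties

### A.2.1 Supporting Lemmas

We use two elementary facts.

- **(F1)** If $\chi\in C^2$ is superlinear, then $\chi(u)-\eta\cdot u$ has a minimizer for every $\eta$. There $\nabla\chi=\eta$ and $\nabla^2\chi\succeq0$. These minimizers are bounded for bounded $\eta$.
- **(F2)** An affine map from a line into the positive semidefinite matrices is constant.

**Lemma A.1.** *Under (1) and Assumption 3.1, there are $C^2$ versions of $H_l$ and $\varphi_l$, and $C^2$ functions $a_l$, such that $U(x)=\varphi_l(x_l-H_l(x_{-l}))+a_l(x_{-l})$ for all $x$.*

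*Proof.* Write $(x,y,f)$ for $(x_{-l},x_l,H_l)$ and drop the subscript $l$. The identity holds almost everywhere. One good value of $x$ supplies a $C^2$ version of $\varphi$ that tends to infinity. By continuity, the identity then holds for all $y$ and almost all $x$.

If $u_*$ minimizes $\varphi$, then $U(x,f(x)+u_*)\le U(x,0)$. Since $U\to\infty$, $f$ and $a$ are bounded on bounded sets of good $x$. Taking limits gives such a representation at every $x$. It is unique, because $\varphi(\cdot+c)-\varphi$ cannot be constant for $c\ne0$. Boundedness and uniqueness make $f$ continuous.

Fix $x_1$ and put $u_1=-f(x_1)$. The vectors $\nabla\varphi(u_1+t)-\nabla\varphi(u_1)$ span the space, since no directional derivative of $\varphi$ is constant. For suitable $t_1,\dots,t_{p_l}$, the map $u\mapsto(\varphi(u+t_i)-\varphi(u))_i$ is thus a $C^2$ diffeomorphism near $u_1$. Its value at $-f(x)$ is $(U(x,t_i)-U(x,0))_i$. Hence $f$ is $C^2$, and so is $a$. ∎

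**Lemma A.2.** *Let $\chi\in C^2(\mathbb R^m)$ be superlinear, with $\nabla^2\chi=P(\nabla\chi)$, where $P$ is smooth, $P\succeq0$ and $P(0)=I$. Suppose that $P(\Lambda\zeta)-\Lambda P(\zeta)\Lambda$ is affine in $\zeta$ for some symmetric $\Lambda$ with $0\prec\Lambda\prec I$. Then $P\equiv I$.*

*Proof.* The equation makes $\chi$ smooth. If $P(\nabla\chi(u))t=0$ with $t\ne0$, then $\zeta(\sigma)=\nabla\chi(u+\sigma t)$ solves $\zeta'=P(\zeta)t$ and starts at an equilibrium. It is constant, contradicting superlinearity. So $P\succ0$ and $\nabla\chi$ is a diffeomorphism.

We first show, without using $\Lambda$, that for any vector $k$,
$$\partial_kP\equiv0\iff k^\top Pk\text{ is constant}.\tag{9}$$
The matrix $P^{-1}$ is the symmetric Jacobian of $(\nabla\chi)^{-1}$, so $\partial_i(P^{-1}k)=(\partial_kP^{-1})e_i$. Thus $\partial_kP\equiv0$ gives $P^{-1}k\equiv k$, and $k^\top Pk=|k|^2$. Conversely, suppose that $\partial_k^2\chi$ is constant. Then $\nabla^2\chi$ is affine along lines in direction $k$, so $\partial_k\nabla^2\chi=0$ by (F2). Hence $(\nabla^2\chi)k$ is constant, equal to $P(0)k=k$. So $\nabla\chi(u+\sigma k)=\nabla\chi(u)+\sigma k$, and $\partial_kP\equiv0$ follows.

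Let $\mathcal K=\{k:\partial_kP\equiv0\}$, and suppose that $\mathcal K\ne\mathbb R^m$. For $k\in\mathcal K$, the hypothesis makes $P$ affine in direction $\Lambda k$, so $\Lambda k\in\mathcal K$ by (F2). Thus $\Lambda$ preserves $\mathcal K$ and $\mathcal K^\perp$. Let $\kappa$ be its largest eigenvalue on $\mathcal K^\perp$, with eigenspace $E\subseteq\mathcal K^\perp$. Then $P_E(\Lambda\zeta)-\kappa^2P_E(\zeta)$ is affine.

Expand $P_E$ at zero as an affine part, a quadratic part $q$, and a remainder $e=O(|\zeta|^3)$. Both $q$ and $e$ are multiplied by $\kappa^2$ under $\zeta\mapsto\Lambda\zeta$. For $\zeta\in\mathcal K^\perp$ with $E$-component $\zeta_E$, letting $i\to\infty$ gives
$$e(\zeta)=\kappa^{-2i}e(\Lambda^i\zeta)\to0,\qquad q(\zeta)=q(\kappa^{-i}\Lambda^i\zeta)\to q(\zeta_E).$$
So $P_E$ is affine along $E^\perp$, and by (F2) it depends only on $\zeta_E$. The restriction $\tilde\chi=\chi|_E$ therefore satisfies $\nabla^2\tilde\chi=P_E(\nabla\tilde\chi)$, where $P_E$ is a polynomial of degree at most two and $q\succeq0$.

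Suppose that $q(k)=0$ for some nonzero $k\in E$. Then $\partial_kP_E\equiv0$ by (F2). Applying (9) first to $\tilde\chi$ and then to $\chi$ gives $k\in\mathcal K$, which is impossible. Hence $\operatorname{tr}q$ is positive definite on $E$, and $\Delta\tilde\chi\ge c|\nabla\tilde\chi|^2-c'$ for some $c,c'>0$.

The function $w=e^{-c\tilde\chi}$ then satisfies $\Delta w\le cc'w$ and decays faster than any exponential. Test this inequality against $e^{\theta\cdot u}\vartheta(u/i)$, where $\vartheta\ge0$ is a smooth cutoff equal to one near zero. Integrating by parts twice and letting $i\to\infty$ gives $|\theta|^2\le cc'$ for every $\theta\in E$, a contradiction. ∎

**Lemma A.3.** *Suppose that*
$$U(x,y)=\varphi(y-f(x))+a(x)=\psi(x-g(y))+b(y),$$
*where all functions are $C^2$, $U\to\infty$ at infinity, and $\varphi,\psi$ are superlinear. Then $\partial_t^2\varphi$ is constant for every $t$ in the span of the differences $f(x)-f(x')$.*

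*Proof.* **Step 1: normalization.** Choose $\varrho$ such that $U\ge U(0)+2$ on the sphere of radius $\varrho$. Then $U-|\cdot|^2/\varrho^2$ has an interior minimum in the ball, and $\nabla^2U\succ0$ there. Move this point to the origin, and absorb constants so that $f(0)=0$ and $g(0)=0$.

Subtracting an affine function from $U$ preserves both representations and the superlinearity of $\varphi,\psi$. So do invertible linear changes of $x$ and of $y$. We may thus assume that $\varphi,\psi,a,b$ and their gradients vanish at zero, and that $\nabla^2\varphi(0)=I$ and $\nabla^2\psi(0)=I$. The condition $U\to\infty$ is not used again.

Put $F=Df(0)$. Comparing mixed derivatives gives $Dg(0)=F^\top$. Since $\nabla^2U(0)\succ0$, we have $\Lambda:=FF^\top\prec I$. Also $\nabla^2b(0)=I-\Lambda$. Let $W$ be the range of $F$, and let $\Pi$ be the orthogonal projection onto $W$.

**Step 2: a contraction.** Differentiating both representations in $x$ at $(0,u)$ gives
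$$\nabla\psi(-g(u))=-F^\top\nabla\varphi(u),\tag{10}$$
$$\nabla^2\psi(-g(u))=F^\top\nabla^2\varphi(u)F+\nabla^2a(0)-\textstyle\sum_i\partial_i\varphi(u)\nabla^2f_i(0).$$
Now differentiate once and twice in $y$, evaluate at $x=g(y)-g(u)$, and substitute these identities. With $\Phi_y(u)=y-f(g(y)-g(u))$ and $M_y=Dg(y)^\top F^\top$, we get
$$\nabla\varphi(\Phi_yu)=\nabla b(y)+M_y\nabla\varphi(u),\qquad \nabla^2\varphi(\Phi_yu)=M_y\nabla^2\varphi(u)M_y^\top+\mathcal A_y(\nabla\varphi(u)),\tag{11}$$
where $\mathcal A_y$ is an affine map. Write $\Phi=\Phi_0$. Then $\Phi(0)=0$, $M_0=\Lambda$ and $\mathcal A_0(0)=I-\Lambda^2$.

By (11), $\nabla\varphi(\Phi^iu)=\Lambda^i\nabla\varphi(u)$. On any ball, the matrices $Q_i=\nabla^2\varphi(\Phi^iu)-I$ satisfy
$$\|Q_{i+1}\|\le\|\Lambda\|^2\|Q_i\|+c\|\Lambda\|^i,$$
so $Q_i\to0$ uniformly. Differentiating the gradient identity gives $(I+Q_i)D\Phi^i=\Lambda^i\nabla^2\varphi$. Hence $D\Phi^i\to0$ uniformly on balls, and $\Phi^iu\to0$ for every $u$.

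**Step 3: the Hessian on $W$ is a function of the gradient.** Let $\nabla\varphi(u)=\nabla\varphi(u')$. Since $\nabla\varphi$ is injective near zero, $\Phi^iu=\Phi^iu'$ for large $i$. Iterating (11) gives $\Lambda^i(\nabla^2\varphi(u)-\nabla^2\varphi(u'))\Lambda^i=0$. Thus $\nabla^2\varphi(u)_W=P(\nabla\varphi(u))$ for some function $P$.

By (F1), $P$ is defined everywhere, continuous and positive semidefinite. By (11) with $y=0$, it is affine along $\ker\Lambda=W^\perp$, and so it is constant in those directions by (F2). We regard $P$ as a function on $W$. Since $M_y=M_y\Pi$, (11) yields
$$P(h_y\zeta)=m_yP(\zeta)m_y^\top+(\text{affine in }\zeta),\tag{12}$$
where $m_y=\Pi M_y|_W$ and $h_y\zeta=\Pi\nabla b(y)+m_y\zeta$.

**Step 4: $P$ is constant.** We may assume $W\neq\{0\}$. For small $y$, the maps $h_y$ are invertible and depend on $y$ in a $C^1$ way. Let $\mathcal T$ be the tensor of second distributional derivatives of $P$. By (12), $\mathcal T\circ h_y=\mathcal L_y\mathcal T$, where $\mathcal L_y$ is an invertible linear map of tensors that is $C^1$ in $y$.

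Differentiate this at $y=0$ in a direction $t\in W$, and use the case $y=0$ to express both sides at the same point. This gives $v_t\cdot\nabla\mathcal T=\mathcal B_t\mathcal T$. Here $\mathcal B_t$ is a constant linear map, and $v_t$ is an affine vector field with $v_t(0)=(I-\Lambda)t$. These vectors span $W$. So near zero, every first derivative of $\mathcal T$ is a linear combination of its components with smooth coefficients.

Induction on the local Sobolev order shows that $\mathcal T$, and hence $P$, is smooth near zero. By (12) with $y=0$, $P$ is smooth everywhere. Lemma A.2, applied to $\varphi|_W$, now gives $\nabla^2\varphi(u)_W=I$ for all $u$. By symmetry, $\nabla^2\psi$ is the identity form on the range of $F^\top$.

**Step 5: $f$ takes values in $W$.** For $t\in W$ we have
$$\varphi(u+t)=\varphi(u)+t\cdot\nabla\varphi(u)+|t|^2/2.\tag{13}$$
In particular, $t\cdot\nabla\varphi$ is $C^2$. Differentiating at $u=0$ shows that $\nabla\varphi(t)=t$ and that $\nabla^2\varphi(t)$ is affine in $t\in W$. The same holds for $\psi$ on the range of $F^\top$.

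Put $f_*=F\nabla\psi$, $g_*=F^\top\nabla\varphi$ and
$$U_*(x,y)=\psi(x)+\varphi(y)-\nabla\varphi(y)^\top F\nabla\psi(x).$$
By (13), $U_*$ equals $\varphi(y-f_*(x))$ plus a function of $x$. It also equals $\psi(x-g_*(y))$ plus a function of $y$.

By (10) and local injectivity of $\nabla\psi$, we have $g=g_*$ near zero. For small $y$, the difference $U-U_*$ is therefore independent of $x$, and it vanishes at $x=0$. Hence
$$\nabla\varphi(y-f(x))=\nabla\varphi(y-f_*(x))\quad\text{for all }x\text{ and all small }y.$$

The set $\{f=f_*\}$ is closed and contains zero. Let $x_1$ belong to it. Since $\det\nabla^2\varphi$ is a nonzero polynomial on $W$, some small $y\in W$ makes $\nabla^2\varphi(y-f_*(x_1))$ invertible. Local injectivity then gives $f=f_*$ near $x_1$. So the set is also open, and $f=f_*$ everywhere. As $f_*$ takes values in $W$, the lemma follows. ∎

**Lemma A.4.** *Let $B$ be hollow and symmetric. For each $l$, let $\mathcal G_l$ be a set of symmetric $p_l\times p_l$ matrices containing zero. The following are equivalent for block diagonal matrices $G$ with $G_l\in\mathcal G_l$:*

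*(i) for all such $G$, $I+BG$ is invertible and $N[G]=(I+BG)^{-1}B$ is hollow;*

*(ii) all such $G$ satisfy the equations in Definition 3.3(b).*

*In this case, (7) holds and $\det(I+BG)=1$.*

*Proof.* Suppose that $Q=N[G]$ exists and $Q_{ll}=0$. Let $E$ be supported on the $l$-th diagonal block. Then $EQE=0$ and $I+B(G+E)=(I+BG)(I+QE)$. The last factor has determinant one and inverse $I-QE$. Thus
$$N[G+E]=Q-QEQ.\tag{14}$$
This update is affine in $E$ and leaves block row and block column $l$ unchanged.

Assume (i). Taking $G_l=0$ in (14) shows that hollowness is a linear condition on $E$. We may therefore replace the sets $\mathcal G_l$ by their spans, one at a time. By (14), $N[G]_{lm}$ is affine in each $G_j$ and independent of $G_l$ and $G_m$.

For small $G$, expand $N[G]=\sum_k(-BG)^kB$ and collect terms by their degree in each $G_j$. The terms that repeat a gate, or contain $G_l$ or $G_m$, must cancel. What remains is (7), which holds for all $G$ because both sides are polynomials. For $l=m$, each multilinear component vanishes, which is (ii). Inserting the gates one at a time gives $\det(I+BG)=1$.

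Now assume (ii), which extends to the spans by multilinearity. We prove (i) for $G$ supported on a set $S$ of groups, by induction on $|S|$. For each $m\in S$, apply (14) to the matrix with $G_m$ removed. It shows that $N[G]$ exists, is affine in $G_m$, and has $N[G]_{mm}=0$. For $l\notin S$, the block $N[G]_{ll}$ is affine in each gate. It thus equals the part of its power series with no repeated gate, which vanishes by (ii). ∎

### A.2.2 Proof of Theorem 3.4

**Step 1: conditional normality.** Let $V_l$ be the span of the differences of values of $H_l$, and let $V=\bigoplus V_l$. Shift $H_l$ by a constant so that it takes values in $V_l$.

The space $V_l$ is spanned by differences in which only one other group $m$ changes. Fix all groups except $l$ and $m$, and apply Lemmas A.1 and A.3. We obtain a basis of $V$ consisting of vectors $t$ for which $\partial_t^2U$ is constant.

In this basis, on each translate of $V$, $U$ is a diagonal quadratic form plus a polynomial that is affine in each coordinate. Suppose that this polynomial has degree at least three. Its top homogeneous part is nonzero and has mean zero on $\{\pm1\}^{\dim V}$, so it takes a negative value. Then $U$ is unbounded below, which is false. Hence $U$ is quadratic on each translate of $V$. Since $U\to\infty$, the quadratic part is positive definite.

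Write $X_l=Y_l+\omega_l$ with $Y_l\in V_l$ and $\omega_l\in V_l^\perp$. Given $\omega$, the vector $Y$ is Gaussian, with some mean $\mu(\omega)$ and covariance $\Sigma(\omega)\succ0$ on $V$. These are $C^2$, because the coefficients of the quadratic are finite differences of $U$.

**Step 2: the cross-covariances are constant.** The vector $\omega_l$ is a projection of $\varepsilon_l$, so it is independent of $X_{-l}$. Hence the $\omega_l$ are mutually independent, and the law of $Y_{-l}$ given $\omega$ does not involve $\omega_l$. Therefore $\mu_m$ and $\Sigma_{mm}$ depend only on $\omega_m$, and $\Sigma_{lm}$ depends only on $(\omega_l,\omega_m)$.

Given $\omega$, the noise $\varepsilon_l$ is still independent of $X_{-l}$. So for $m\ne l$,
$$\Sigma_{lm}(\omega)=\operatorname{Cov}\big(H_l(X_{-l}),Y_m\mid\omega_{-l}\big).$$
This does not involve $\omega_l$, and by symmetry it does not involve $\omega_m$. Thus $\Sigma_{lm}$ is constant.

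**Step 3: the diagonal blocks.** Let $\Omega=\Sigma^{-1}$. Its diagonal block $A_l=(\nabla^2\varphi_l)_{V_l}$ depends only on $\omega_l$. The Schur complement formula gives
$$\Sigma_{ll}-A_l^{-1}=\Sigma_{l,-l}\Sigma_{-l,-l}^{-1}\Sigma_{-l,l}=:\Gamma_l.$$
The left side depends only on $\omega_l$ and the right side only on $\omega_{-l}$, so $\Gamma_l$ is constant. With $A=\operatorname{diag}(A_l)$, the matrix $K=\Sigma-A^{-1}$ is therefore constant.

Also, $\det\Sigma\,\det A_l=\det\Sigma_{-l,-l}$ does not involve $\omega_l$. As this holds for every $l$,
$$\det\Sigma(\omega)\,\det A(\omega)\ \text{ is constant}.\tag{15}$$

Put $z=y-\mu(\omega)$. Compute $\mathbb E(Y_l\mid X_{-l},\omega_l)$ from (1) and from the Gaussian law. After a further constant shift, the comparison gives
$$H_l=\Sigma_{l,-l}\Sigma_{-l,-l}^{-1}z_{-l}=-A_l^{-1}\sum_{m\ne l}\Omega_{lm}z_m.\tag{16}$$
The $V_l$-component of $\varepsilon_l$, given $\omega_l$, is then Gaussian with mean $\mu_l$ and precision $A_l$. In particular, the $V$-component of $\nabla\varphi(x)$ is $Az$.

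**Step 4: the explicit form.** Define the hollow matrix
$$N=A^{-1}(A-\Omega)A^{-1}=(I+KA)^{-1}K$$
on $V$, and extend it by zero. Then (16) is (6). The densities $e^{-U}$ and $e^{-\varphi}$ give $\omega$ the same law. Their ratio is therefore
$$\Big(\frac{\det\Omega}{\det A}\Big)^{1/2}\exp\big\{\tfrac12z^\top(A-\Omega)z\big\}=\Big(\frac{\det\Omega}{\det A}\Big)^{1/2}\exp\big\{\tfrac12\nabla\varphi^\top N\nabla\varphi\big\}.$$
Set $B=N(0)$ and $A^0=A(0)$. By (15), $\det\Omega/\det A=\det(I-BA^0)$, which gives (5).

On $V$ we have $G_V=A-A^0$, and $I+KA=(I+KA^0)(I+BG_V)$. Since $B$ is supported on $V\times V$, replacing $G_V$ by $G$ changes neither $\det(I+BG)$ nor $(I+BG)^{-1}B$. Thus $N=(I+BG)^{-1}B$, and Lemma A.4 gives (b) and (7).

By (6) and (7), the $l$-th block row of $B$ has column space exactly $V_l$. So (a) follows from Step 1. Condition (c) is equivalent to $\Omega(0)=A^0-A^0BA^0\succ0$.

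**Step 5: the converse.** Let $B$ be admissible, and let $U$ be defined by (5). Lemma A.4 applies. By (a) and $\varphi_l\to\infty$, we can write $\varphi_l=\frac12z_l^\top A_l(\omega_l)z_l+v_l(\omega_l)$, where $A_l\succ0$ and $z_l=y_l-\mu_l(\omega_l)$.

The quadratic part of $U$ has matrix $\Omega=A-ANA$. On $V$,
$$\Omega=A(I+BG_V)^{-1}(I-BA^0),\qquad\text{so}\qquad\det\Omega=\det A\,\det(I-BA^0).$$
By (c), $\Omega(0)\succ0$. The determinant never vanishes, so $\Omega\succ0$ everywhere by continuity. Integrating first over $V$ now gives $\int e^{-U}=\int e^{-\varphi}=1$.

Fix $l$, and let $Q$ be $N(x)$ with $G_l$ replaced by zero. By (14), the function $H_l$ in (6) equals $\sum_mQ_{lm}\nabla\varphi_m$. It depends only on $x_{-l}$ and lies in $V_l$. Again by (14), up to a function of $x_{-l}$,
$$U=\varphi_l(x_l)-H_l\cdot\nabla\varphi_l(x_l)+\tfrac12H_l^\top\nabla^2\varphi_l(x_l)H_l=\varphi_l(x_l-H_l),$$
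where the last equality is (a). This is (1). ∎

### A.2.3 Proof of Corollary 3.5

By (16), $H_l(X_{-l})$ given $\omega$ is centered Gaussian with constant covariance $\Gamma_l$. This proves part 1, and shows that $X$ has finite moments.

The $\omega_l$ are independent and $\mathbb E(X_l\mid\omega)$ depends only on $\omega_l$. Hence $C_{lm}=\Sigma_{lm}$, extended by zero outside $V_l\times V_m$. Conditional normality gives
$$\mathbb E(e^{it\cdot X}\mid\omega)=e^{-t^\top Ct/2}\prod_l\mathbb E(e^{it_l\cdot X_l}\mid\omega_l),$$
and taking expectations proves part 2.

For singleton groups, either $V_l=\{0\}$ and the variable is independent of the rest, or $V_l=\mathbb R$ and $\omega_l=0$. Then $\mu$ and $\Sigma$ are constant, which proves part 3.

For part 4, suppose that $l$ lies in no triangle, and set $x_{-l}=0$. For $m,m'\ne l$, (14) gives $N_{mm'}=B_{mm'}-B_{ml}G_lB_{lm'}$. Blocks of $N$ between equal or nonadjacent groups vanish identically. If $m$ and $m'$ are adjacent, one of them is not adjacent to $l$. In every case $B_{ml}G_lB_{lm'}=0$, so $(G_l)_{V_l}=0$. If there is no triangle, it follows that $N\equiv B$.

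Given a graph with a triangle, place the example of Section 5.1 with $k=1$ on that triangle. For each remaining edge, append an independent correlated Gaussian pair, with one coordinate in each endpoint group. Give each isolated vertex an independent Gaussian variable. ∎

### A.2.4 Proof of Theorem 3.6

Let $S=\operatorname{diag}(\Sigma_{ll})$, so that $\Sigma=S+C$ on $V$, and let $U_0=\sum_lU_l$. For a $C^2$ function $w$,
$$U_0=w(\omega)+\tfrac12z^\top S^{-1}z,\qquad U=w(\omega)+\tfrac12z^\top\Sigma^{-1}z+\tfrac12\log\frac{\det\Sigma}{\det S}.$$
Hence $J_V=S^{-1}$, and the $V$-component of $s$ is $S^{-1}z$. Since $C$ is supported on $V\times V$, we have $\det(I+CJ)=\det\Sigma/\det S>0$. So the last term of $U$ is $r$. By (15),
$$r=\text{const}-\tfrac12\sum_l\log\det(A_l\Sigma_{ll}),$$
which is a sum of $C^2$ functions of the individual $\omega_l$.

The map $\Psi(x)=x+Cs(x)$ fixes $\omega$ and sends $z$ to $\Sigma S^{-1}z$, so it is a bijection. Substitution gives
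$$(U-r)(\Psi(x))=U_0(x)+\tfrac12s(x)^\top Cs(x).$$
Differentiating gives $(I+JC)\,\nabla(U-r)(\Psi(x))=(I+JC)s(x)$, so $\nabla(U-r)(\Psi(x))=s(x)$. Differentiating again,
$$\nabla^2(U-r)(\Psi(x))=J(I+CJ)^{-1}=J-JRJ.$$
Finally, $\nabla^2r(\Psi(x))=\nabla^2r(x)$ because $r$ depends only on $\omega$. This proves (8). Formula (3) follows from $\partial_jr=\frac12\operatorname{tr}(R\,\partial_jJ)$ and $\partial_kR=-R(\partial_kJ)R$. ∎

### A.2.5 Proof of Theorem 3.8

Put $\delta=h^{\beta-4}$. Below, $c$ denotes constants depending only on $d,\beta,M$ and the kernel. Taking $c_2$ large makes $\delta/\tau$ as small as needed.

By Assumption 3.7(3), every edge has $|\Theta_{jk}|\ge2\tau$ at some evaluation point, except with probability at most $\frac12p^2e^{-\gamma T}\le\alpha/2$. Condition on these points.

A kernel estimate of a density derivative of order $a\le4$ has bias at most $ch^{\beta-a}$. Its summands are bounded by $ch^{-d-a}$ and have variance at most $ch^{-d-2a}$. Apply Bernstein's inequality with a union bound over points, groups and derivatives. With probability at least $1-\alpha/4$, all stochastic errors are at most
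$$ch^{-a}\Big(\sqrt{\ell/(nh^d)}+\ell/(nh^d)\Big)\le2ch^{\beta-a}.$$
The densities are at least $1/M$ at these points. So $J$ and its first two derivatives are bounded by $c$ and are estimated within $c\delta$.

Bernstein's inequality for sub-exponential variables gives $\|\hat C-C\|_{\max}\le c\sqrt{\ell/n}\le c\delta$, with probability at least $1-\alpha/4$. Each column of $J$ has at most $d$ nonzero entries, so also $\|\hat C\hat J-CJ\|_{\max}\le c\delta$.

The matrix $R$ is symmetric, so its columns have $\ell_1$ norm at most $M$. Since $(I+CJ)R=C$, they are feasible in (4) when $c_1$ is large enough. The columns of $\hat R$ therefore have $\ell_1$ norm at most $M$, and
$$\|(I+CJ)(\hat R-R)\|_{\max}\le\lambda+c\delta.$$
The inverse $(I+CJ)^{-1}=I-RJ$ has absolute row sums at most $c$. Hence $\|\hat R-R\|_{\max}\le c\delta$.

By (2) and (3), each entry of $\Theta$ is a fixed polynomial in boundedly many entries of $R$, $J$ and the derivatives of $J$. Thus $\|\hat\Theta-\Theta\|_{\max}\le c\delta<\tau$ at all evaluation points. By Theorem 3.6, the estimator selects every low-level edge and no other pair. The high-level network is then correct as well. ∎
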